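# Multipliers in Koopman Set-Membership Control: A Dimension Barrier and Near-Lossless Design for a Given Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman set-membership control seeks one feedback for all bilinear models that explain the data up to a residual of size $c_x\|z\|+c_u\|u\|$, where $z\in\mathbb R^N$ is the lifted state. The existing sum-of-squares (SOS) design attaches a state-dependent multiplier to each sample. We ask how much these multipliers lose. We show that the design is infeasible unless $c_x<1/(\sqrt{N-1}+\sqrt2)$, whatever the data, degree and denominator. We then remove the dependence on $N$ for a given quadratic Lyapunov function and full-rank data. At each state, a semidefinite program admits only robust inputs, and it admits every input that stays robust when $c_x,c_u$ are multiplied by some factor above $\sqrt2$. This constant is sharp for the program and independent of the number of samples. For fixed $\delta>0$ and a fixed tolerance on the decay rate, a program of polynomial size lowers it to $1+\delta$. An offline SOS version keeps the factor $\sqrt2$ under a strict margin on the decay rate.

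## I. Introduction

Koopman methods describe a nonlinear control system by a bilinear model in lifted coordinates. If the residual is bounded in proportion to the lifted state and the input, SOS optimization can provide a stabilizing controller for an identified model [2]. Xie, Xiong, Berberich, Papachristodoulou and Allgöwer [1] avoid identification by treating all models consistent with the data. They use one S-procedure multiplier per sample, as in [3], [4], and let the multipliers depend on the state, as in [5]. When their program is infeasible, they suggest another denominator, a higher degree or more data. This raises the question of whether infeasibility reflects the data or the multipliers. The question is distinct from the model-based obstructions to quadratic Lyapunov functions studied in [6].

For sample-wise Euclidean bounds, no tractable necessary and sufficient design condition is known, even for linear systems [7]. Huang, Camlibel and van Waarde [7] give an exact condition for a prescribed Frobenius-type bound, which over-approximates the sample-wise bounds. SOS hierarchies are available for componentwise bounds [8]. For quadratic maximization over concentric ellipsoids, the general guarantee deteriorates logarithmically with their number [9]. Maximizing the Euclidean norm over an intersection of balls is NP-hard, and a rounding step that enlarges the radii by $\sqrt2$ is known for that special case [10].

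In this work, we measure the loss of a certificate by the factor by which the residual constants must be enlarged before robustness implies feasibility. We obtain three main results.

1. The program of [1] requires $c_x<1/(\sqrt{N-1}+\sqrt2)$ for every data set. It has no finite loss factor, even for a scalar plant with three observables.
2. For a given quadratic Lyapunov function and full-rank data, a modified program loses a factor $\sqrt2$ at each state, in any dimension and for any number of samples.
3. Under the same assumptions, a program of polynomial size has loss $1+\delta$, for fixed $\delta$ and a fixed tolerance on the decay rate.

The constants in the first two results are sharp over discrete-time plants. To our knowledge, the last two are the first converse results for these bounds, with general regressors and programs of polynomial size, whose loss depends on neither the dimension nor the data length. Unlike [1], they take the Lyapunov matrix as given.

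Section II introduces the setting. Section III proves the barrier and develops the new designs. Section IV gives examples, and Section V concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|z\|_P^2=z^\top Pz$. We write $(a,b)$ for stacked vectors, $W^+$ for the pseudoinverse and $\mathbf 1$ for the all-ones vector. The symbol $\star$ denotes terms implied by symmetry. For a set $\mathcal F$ of matrices, $\mathcal F\varphi=\{\Omega\varphi:\Omega\in\mathcal F\}$.

## II. Problem Setup

Consider an unknown system $x_{t+1}=F(x_t,u_t)$ with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The case of interest is a control-affine plant under zero-order hold, but only the map $F$ enters our results. The known lifting $\Phi\in\mathcal C^1(\mathbb R^n,\mathbb R^N)$ satisfies $\Phi(0)=0$ and has $x$ as its first $n$ entries. With $p=N+m+mN$ and known $c_x,c_u>0$, define

$$\psi(z,u)=(z,u,u\otimes z)\in\mathbb R^p,\qquad \epsilon(z,u)=c_x\|z\|+c_u\|u\|.$$

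Let $\mathbb X$ be a compact neighborhood of the origin and $\mathbb U=\{u:Du\le\mathbf 1\}$ a bounded polytope.

**Assumption 1.** There is an unknown $\Theta_s=[A_s\ B_s\ \tilde B_s]$ such that, on $\mathbb X\times\mathbb U$,

$$\|\Phi(F(x,u))-\Theta_s\psi(\Phi(x),u)\|\le\epsilon(\Phi(x),u).$$

The data consist of $T$ nonzero pairs $(x_i,u_i)\in\mathbb X\times\mathbb U$ and their successors. Write $z_i=\Phi(x_i)$, $y_i=\Phi(F(x_i,u_i))$, $\psi_i=\psi(z_i,u_i)$ and $\epsilon_i=\epsilon(z_i,u_i)>0$.

**Assumption 2.** The vectors $\psi_1,\dots,\psi_T$ span $\mathbb R^p$.

For $\kappa\ge1$, let

$$\Sigma_\kappa=\{\Theta:\|y_i-\Theta\psi_i\|\le\kappa\epsilon_i,\ i=1,\dots,T\}.$$

Thus $\Sigma_1$ is the consistent set of [1]. Given $P\succ0$ and a rate $\gamma>0$, call $u\in\mathbb U$ **$\kappa$-robust at $z\ne0$** if

$$\|\Theta\psi(z,u)+r\|_P\le\gamma\|z\|_P\quad\text{for all }\Theta\in\Sigma_\kappa,\ \|r\|\le\kappa\epsilon(z,u).\tag{1}$$

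For $\kappa=1$ and $\gamma<1$, this is the Lyapunov decrease sought in [1]. For $\kappa>1$, it is the same requirement with the constants $\kappa c_x,\kappa c_u$. We seek a convex program that admits only 1-robust inputs and admits all $\kappa$-robust inputs, with $\kappa$ close to one.

## III. The Loss of Set-Membership Certificates

We first analyze the existing program. We then construct certificates with loss $\sqrt2$ and $1+\delta$, and finally return to the nonlinear closed loop.

### A. A dimension barrier

For $\tau\ge0$, define

$$s(\tau)=\sum_{i=1}^T\tau_i\epsilon_i^2,\qquad \Gamma(\tau)=\sum_{i=1}^T\tau_i\begin{bmatrix}y_i\\-\psi_i\end{bmatrix}[\star]^\top,\qquad M(\tau)=\mathrm{diag}(s(\tau)I,0)-\Gamma(\tau).$$

Evaluate the SOS condition of [1] at one point $z$, and absorb the positive denominator into $L,\tau,g$. With $G=[H^\top\ L^\top\ (L\otimes z)^\top]^\top$, this gives

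$$\begin{bmatrix}\mathrm{diag}(H-gI,0)-M(\tau)&0&0&\begin{bmatrix}0\\G\end{bmatrix}&0\\ \star&\frac{g}{2c_x^2}I&0&H&0\\ \star&\star&\frac{g}{2c_u^2}I&L&0\\ \star&\star&\star&H&H\\ \star&\star&\star&\star&\rho I\end{bmatrix}\succeq0,\tag{2}$$

where $H\succ0$, $\tau\ge0$ and $g,\rho>0$. The input is $u=LH^{-1}z$, and the closed-loop matrix of a model $\Theta$ at $z$ is $A_z=\Theta GH^{-1}$.

**Theorem 1.** Suppose that Assumption 1 holds and that (2) holds at some $z$.

(i) Let $\Pi$ be an orthogonal projector of rank $q\ge1$, and let $\omega>0$ satisfy $\|\Pi z_i\|\le\omega\|z_i\|$ for all $i$. Then $(\sqrt{q-1}/\omega+\sqrt2)c_x<1$. In particular,

$$(\sqrt{N-1}+\sqrt2)\,c_x<1.\tag{3}$$

(ii) For every $\Theta\in\Sigma_1$, we have $(\sqrt N+\sqrt2-1)c_x<\|I-A_z\|$.

*Proof.* Take $\Theta\in\Sigma_1$, put $r_i=y_i-\Theta\psi_i$, and write $s=s(\tau)$. For $\eta,v,w,\xi\in\mathbb R^N$ with $\xi\neq0$, evaluate the quadratic form of (2) at

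$$(\eta,\ \Theta^\top\eta+(v,0),\ w,\ 0,\ \xi,\ -H\xi/\rho).$$

Dropping the negative term $-\|H\xi\|^2/\rho$ gives

$$\begin{aligned}0<{}&\eta^\top H\eta+\xi^\top H\xi-(g+s)\|\eta\|^2+\frac{g}{2c_x^2}\|w\|^2\\&+\sum_i\tau_i(r_i^\top\eta-z_i^\top v)^2+2(A_z^\top\eta+v+w)^\top H\xi.\end{aligned}$$

Let $\mathbf e_1,\dots,\mathbf e_q$ be an orthonormal basis of the range of $\Pi$. Choose

$$(\eta,v,w,\xi)=(\pm\mathbf e_j,\ a\mathbf e_j,\ \sqrt2c_x\mathbf e_j,\ -\mathbf e_j).$$

The terms containing $g$ cancel. Averaging over the sign and summing over $j$ yields

$$0<2(1-a-\sqrt2c_x)\operatorname{tr}(\Pi H)-qs+\sum_i\tau_i\big(\|\Pi r_i\|^2+a^2\|\Pi z_i\|^2\big).$$

For $a=\sqrt{q-1}\,c_x/\omega$, the last sum is at most $qs$, because $\|r_i\|\le\epsilon_i$ and $c_x\|z_i\|\le\epsilon_i$. This proves (i). The choice $\Pi=I$, $\omega=1$ gives (3).

For (ii), take $\Pi=I$, use only the plus sign, and put $a=(\sqrt N-1)c_x$. Since $\|r_i-az_i\|^2\le N\epsilon_i^2$, summation gives

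$$(a+\sqrt2c_x)\operatorname{tr}H<\operatorname{tr}((I-A_z)H)\le\|I-A_z\|\operatorname{tr}H.\qquad\blacksquare$$

**Remark 1.** The proof uses a single point $z$. Hence no degree, denominator or data set removes the barrier, and neither does restricting (2) to $\Phi(\mathbb X)$. Part (ii) matters under fast sampling, when $A_z$ is close to $I$. Example 1 shows that (3) is sharp for $N\ge2$.

### B. A certificate with loss $\sqrt2$

We make two changes to (2). First, we certify only the successor of the current state, in the spirit of the scalarized Schur complement of [11]. Second, we keep the trace of the weighted residual matrix $R=\sum_i\tau_ir_ir_i^\top$. The matrix $M(\tau)$ encodes only $R\preceq s(\tau)I$, whereas the data imply $\operatorname{tr}R\le s(\tau)$.

It is convenient to treat the closed-loop residual as an additional sample. Put

$$\varphi_0=(0,1),\quad y_0=0,\quad\epsilon_0=1,\qquad\varphi_i=(\psi_i,0)\in\mathbb R^{p+1}\quad(i\ge1).$$

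For $\Omega\in\mathbb R^{N\times(p+1)}$, define

$$r_i(\Omega)=y_i-\Omega\varphi_i,\qquad\bar\Sigma_\kappa=\{\Omega:\|r_i(\Omega)\|\le\kappa\epsilon_i,\ i=0,\dots,T\}.$$

Then $\Omega_s=[\Theta_s\ 0]\in\bar\Sigma_1$. The successors in (1) form the set $\bar\Sigma_\kappa\varphi$ with $\varphi=(\psi(z,u),\epsilon(z,u))$. Define $\bar s$ and $\bar\Gamma$ like $s$ and $\Gamma$, with $\varphi_i$ in place of $\psi_i$ and with sums starting at $i=0$.

Consider $\varphi\in\mathbb R^{p+1}$ and an ellipsoid $\mathcal E=\{y:\|y-y_c\|_{H^{-1}}^2\le h\}$ with $H\succ0$. A **certificate for $(\varphi,\mathcal E)$** is a pair $\tau\in\mathbb R^{T+1}_{\ge0}$, $S=S^\top\in\mathbb R^{N\times N}$ with

$$\bar\Gamma(\tau)-\mathrm{diag}(S,0)\succeq0,\tag{4a}$$

$$\begin{bmatrix}\bar\Gamma(\tau)+\mathrm{diag}\big(H-S-(\bar s(\tau)-\operatorname{tr}S)I,\,0\big)&\begin{bmatrix}-y_c\\\varphi\end{bmatrix}\\\star&h\end{bmatrix}\succeq0.\tag{4b}$$

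The next lemma interprets (4) through the set

$$\mathcal F(\tau)=\Big\{\Omega:\sum_i\tau_i\|r_i(\Omega)\|^2\le\bar s(\tau)\Big\}\supseteq\bar\Sigma_1.$$

For fixed weights, it is a version of the S-lemma of [7]. The variable $S$ makes the condition linear in the weights as well.

**Lemma 1.** (i) If $(\tau,S)$ is a certificate, then $\mathcal F(\tau)\varphi\subseteq\mathcal E$.

(ii) Conversely, let $\varphi\ne0$, $\tau\geq 0$ and $\mathcal F(\tau)\varphi\subseteq\mathcal E$. If some $\Omega$ satisfies the inequality defining $\mathcal F(\tau)$ strictly, then a certificate exists.

*Proof.* (i) Let $\Omega\in\mathcal F(\tau)$ and

$$R=[I\ \Omega]\,\bar\Gamma(\tau)[\star]^\top=\sum_i\tau_ir_i(\Omega)r_i(\Omega)^\top.$$

By (4a), $R\succeq S$. Therefore

$$R-S\preceq\operatorname{tr}(R-S)I\preceq(\bar s(\tau)-\operatorname{tr}S)I.$$

Evaluating (4b) at $(\eta,\Omega^\top\eta,-1)$ now gives $\eta^\top H\eta-2\eta^\top(\Omega\varphi-y_c)+h\ge0$. The choice $\eta=H^{-1}(\Omega\varphi-y_c)$ proves the claim.

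(ii) Let $\hat\Omega$ minimize $\sum_i\tau_i\|r_i(\Omega)\|^2$. Its residuals $\hat r_i$ satisfy $\sum_i\tau_i\hat r_i\varphi_i^\top=0$. Put

$$W=\sum_i\tau_i\varphi_i\varphi_i^\top,\qquad S=\sum_i\tau_i\hat r_i\hat r_i^\top,\qquad s_0=\bar s(\tau)-\operatorname{tr}S>0.$$

Then $\mathcal F(\tau)=\{\hat\Omega+\Delta:\operatorname{tr}(\Delta W\Delta^\top)\le s_0\}$. Since $\mathcal F(\tau)\varphi$ is bounded, $\varphi$ lies in the range of $W$. Hence $\mathcal F(\tau)\varphi$ is the ball with center $\hat\Omega\varphi$ and radius $\varrho=(s_0\varphi^\top W^+\varphi)^{1/2}>0$.

Write $b=\hat\Omega\varphi-y_c$. By a Schur complement, containment of this ball in $\mathcal E$ gives

$$\eta^\top H\eta+2a(b^\top\eta+\varrho\beta)+ha^2\ge0\quad\text{whenever }\beta^2\le\|\eta\|^2.$$

By the S-lemma [12], there is $\lambda\ge0$ such that this form is at least $\lambda(\|\eta\|^2-\beta^2)$ for all $(\eta,\beta,a)$. Since $\varrho>0$, we have $\lambda>0$. Minimizing over $\beta$ yields

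$$\eta^\top(H-\lambda I)\eta+2ab^\top\eta+(h-\varrho^2/\lambda)a^2\ge0.\tag{5}$$

Rescale $\tau$, and with it $W$ and $S$, so that $s_0=\lambda$. This changes neither $\hat\Omega$ nor $\varrho$.

At $(\eta,\hat\Omega^\top\eta+v)$, the form of $\bar\Gamma(\tau)$ equals $\eta^\top S\eta+v^\top Wv$, which proves (4a). At $(\eta,\hat\Omega^\top\eta+v,a)$, the form of (4b) equals

$$\eta^\top(H-\lambda I)\eta+v^\top Wv+2a(b^\top\eta+\varphi^\top v)+ha^2.$$

Its minimum over $v$ is the left side of (5). $\blacksquare$

To find good weights, we use the semidefinite relaxation of quadratic matrix programming [13]:

$$\mathcal R_\kappa=\{(\Omega,X):X\succeq0,\ \|r_i(\Omega)\|^2+\varphi_i^\top X\varphi_i\le\kappa^2\epsilon_i^2,\ i=0,\dots,T\}.$$

**Lemma 2.** Suppose that Assumptions 1 and 2 hold. Let $\kappa>1$, $\varphi\ne0$ and $H^{-1}\preceq\lambda I$. If

$$J(\Omega,X):=\|\Omega\varphi-y_c\|_{H^{-1}}^2+\lambda\varphi^\top X\varphi\le h\quad\text{on }\mathcal R_\kappa,$$

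then $(\varphi,\mathcal E)$ has a certificate.

*Proof.* The set $\mathcal R_\kappa$ is convex and compact. A maximizer $(\Omega^*,X^*)$ of $J$ therefore exists, and it also maximizes the linearization of $J$ at that point over $\mathcal R_\kappa$. The linearized problem is convex, and $(\Omega_s,0)$ satisfies its scalar constraints strictly. Hence it has Lagrange multipliers $\tau\ge0$ satisfying complementary slackness.

Put $W=\sum_i\tau_i\varphi_i\varphi_i^\top$. Maximality of the Lagrangian over $X\succeq0$ gives

$$W\succeq\lambda\varphi\varphi^\top,\qquad\operatorname{tr}(WX^*)=\lambda\varphi^\top X^*\varphi.$$

Maximality over $\Omega$ shows that $\Omega^*$ is a stationary point of

$$\Lambda(\Omega)=\|\Omega\varphi-y_c\|_{H^{-1}}^2+\sum_i\tau_i\big(\kappa^2\epsilon_i^2-\|r_i(\Omega)\|^2\big).$$

Its quadratic part is $\|\Omega\varphi\|_{H^{-1}}^2-\operatorname{tr}(\Omega W\Omega^\top)\le0$, so $\Lambda$ is concave. With complementary slackness, we obtain

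$$\Lambda(\Omega)\le\Lambda(\Omega^*)=J(\Omega^*,X^*)\le h\quad\text{for all }\Omega.$$

Thus $\sum_i\tau_i\|r_i(\Omega)\|^2\le\kappa^2\bar s(\tau)$ implies $\Omega\varphi\in\mathcal E$. Since $W\neq0$, we have $\tau\ne0$, so $\Omega_s$ satisfies this inequality strictly. Apply Lemma 1(ii) with the bounds $\kappa\epsilon_i$. Lowering them to $\epsilon_i$ preserves (4). $\blacksquare$

The next lemma converts a point of the relaxation into two actual models.

**Lemma 3.** Let $\mu\in(0,1]$ and $\lambda>0$. Suppose that for any $r_0,\dots,r_T\in\mathbb R^N$ there is $v$ with

$$\|v\|\le1,\qquad\|v\|_P^2\ge\lambda,\qquad|v^\top r_i|\le\mu\|r_i\|\ \text{ for all }i.\tag{6}$$

If $\|\Omega\varphi\|_P^2\le h$ on $\bar\Sigma_{\kappa\sqrt{1+\mu}}$, then $\|\Omega\varphi\|_P^2+\lambda\varphi^\top X\varphi\le h$ on $\mathcal R_\kappa$.

*Proof.* Let $(\Omega,X)\in\mathcal R_\kappa$. Put $\theta=X\varphi/\sqrt{\varphi^\top X\varphi}$, or $\theta=0$ if the denominator vanishes. Then $(\theta^\top\varphi)^2=\varphi^\top X\varphi$. By the Cauchy–Schwarz inequality, $b_i=\theta^\top\varphi_i$ satisfies $b_i^2\le\varphi_i^\top X\varphi_i$.

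Choose $v$ for $r_i=r_i(\Omega)$ and set $\Omega_\pm=\Omega\pm v\theta^\top$. Then

$$\|r_i(\Omega_\pm)\|^2\le\|r_i\|^2+2\mu\|r_i\||b_i|+b_i^2\le(1+\mu)\kappa^2\epsilon_i^2.$$

Both models therefore satisfy $\|\Omega_\pm\varphi\|_P^2\le h$. Averaging gives $\|\Omega\varphi\|_P^2+\|v\|_P^2\,\varphi^\top X\varphi\le h$. $\blacksquare$

Let $\mathcal E_z=\{y:\|y\|_P\le\gamma\|z\|_P\}$, so that $H=P^{-1}$, $y_c=0$ and $h=\gamma^2\|z\|_P^2$. The proposed design at $z$ is

$$\text{find }u\in\mathbb U,\ e\ge\epsilon(z,u)\text{ and a certificate for }\big((\psi(z,u),e),\,\mathcal E_z\big).\tag{7}$$

Since $\psi(z,u)$ is affine in $u$, this is a semidefinite program in $(u,e,\tau,S)$. We say that it *admits* $u$ if $u$ is part of a solution.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, and let $P\succ0$, $\gamma>0$ and $z\ne0$.

(i) Every input admitted by (7) is 1-robust at $z$.

(ii) Every input that is $\kappa$-robust at $z$ for some $\kappa>\sqrt2$ is admitted by (7).

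(iii) The constant is sharp. For each $\kappa\in[1,\sqrt2)$, there are a discrete-time plant with $N=m=1$, four samples and a rate $\gamma<1$ such that $u=0$ is $\kappa$-robust at every $z\neq0$, while (7) is infeasible at every $z\neq0$ for all $P$ and all rates below one.

*Proof.* Part (i) follows from Lemma 1(i) and $\bar\Sigma_1\subseteq\mathcal F(\tau)$.

For (ii), take $e=\epsilon(z,u)$. A unit eigenvector for $\lambda=\lambda_{\max}(P)$ satisfies (6) with $\mu=1$. Apply Lemma 3 and then Lemma 2, both at the level $\kappa/\sqrt2>1$.

For (iii), take $F(x,u)=u^2$, $\Phi(x)=x$ and $\mathbb X=\mathbb U=[-1,1]$. Let $0<c_x\le\sqrt2-1$ and $c_u=\sqrt2-c_x$, so that Assumption 1 holds with $\Theta_s=0$. Sample the four points $(\pm1,\pm1)$. Then Assumption 2 holds, $y_i=1$ and $\epsilon_i=\sqrt2$.

Every $\Theta=[A\ B\ \tilde B]\in\Sigma_\kappa$ satisfies $\Theta\psi_i\ge1-\sqrt2\kappa$. Averaging over the two samples with $z_i=1$, and over the two with $z_i=-1$, gives $|A|\le\sqrt2\kappa-1$. Thus $u=0$ is $\kappa$-robust with rate $\kappa(\sqrt2+c_x)-1$, which is below one for small $c_x$.

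Now let $\Omega_\pm=[\pm1\ 0\ 0\ 0]$. For $i\ge1$, the mean of the two values $r_i(\Omega_\pm)^2$ is $2=\epsilon_i^2$, and $r_0(\Omega_\pm)=0$. Hence every $\mathcal F(\tau)$ contains one of these models. They predict $\pm z$ for every input, so Lemma 1(i) excludes all rates below one. $\blacksquare$

**Remark 2.** The matrix $P$ is fixed in (7) because $h$ depends on $H^{-1}$. To optimize over $H$, one can impose (4) for every $\xi\ne0$ with

$$\varphi=(G\xi,e),\qquad e\ge c_x\|H\xi\|+c_u\|L\xi\|,\qquad y_c=0,\qquad h=\gamma^2\xi^\top H\xi,$$

and let $e,\tau,S$ depend on $\xi$. This infinite family is jointly convex in $H$, $L$ and the multipliers. By Lemmas 1–3, it loses at most $\sqrt2$ relative to robust decrease in all directions $\xi$. That requirement is stronger than (1), which concerns only $\xi=H^{-1}z$.

### C. Loss $1+\delta$ with polynomial size

Lemma 3 loses little when the largest eigenvalue of $P$ has high multiplicity, because $v$ can then be nearly orthogonal to all residuals. We create this multiplicity by flattening the top of the spectrum of $P$ and covering the removed part by a net. Random rounding in logarithmic dimension appears in [14], and gridding a nonconvex part of low rank appears in [15].

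Fix $\delta,\nu\in(0,1)$, let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $P$, and set

$$k=\lceil2\delta^{-2}\ln(2T+3)\rceil,\qquad\lambda=\begin{cases}\lambda_k,&k\le N,\\\delta^2\lambda_N,&k>N.\end{cases}$$

The positive part of $P-\lambda I$ has rank below $k$. Write it as $C^\top C$ with $C\in\mathbb R^{k\times N}$, so that $0\prec P-C^\top C\preceq\lambda I$.

Let $\mathcal N$ be a maximal $\nu$-separated subset of the ball of radius 2 in $\mathbb R^k$. It is a $\nu$-net, and comparing volumes gives $|\mathcal N|\le(5/\nu)^k$. With $h=\gamma^2\|z\|_P^2$, define the ellipsoids

$$\mathcal E_{z,b}=\{y:\|y\|_P^2-\|Cy-\sqrt h\,b\|^2\le h\},\qquad b\in\mathcal N.$$

The refined design is

$$\text{find }u\in\mathbb U,\ e\ge\epsilon(z,u)\text{ and, for each }b\in\mathcal N,\text{ a certificate for }\big((\psi(z,u),e),\,\mathcal E_{z,b}\big).\tag{8}$$

**Theorem 3.** Under the assumptions of Theorem 2, the semidefinite program (8) admits every input that is $(1+\delta)$-robust at $z$ with rate $\gamma$. Every input that it admits is 1-robust at $z$ with rate $\gamma\sqrt{1+\nu^2}$. It contains at most

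$$(5/\nu)\,(2T+3)^{2\delta^{-2}\ln(5/\nu)}$$

copies of (4), so its size is polynomial in $N,m,T$ for fixed $\delta,\nu$.

*Proof.* We first verify (6) with $\mu=\delta$. If $k>N$, any vector of length $\delta$ works. If $k\le N$, draw $v$ uniformly from the unit sphere in the span of the first $k$ eigenvectors of $P$. Then $\|v\|_P^2\ge\lambda$. The spherical cap bound [16, Lemma 2.2] gives

$$\Pr\big(|v^\top r_i|>\delta\|r_i\|\big)\le2e^{-k\delta^2/2}\le\frac2{2T+3}.$$

A union bound over the $T+1$ residuals shows that a suitable $v$ exists.

Let $u$ be $(1+\delta)$-robust, and put $\varphi=(\psi(z,u),\epsilon(z,u))$ and $\kappa=\sqrt{1+\delta}$. Lemma 3 gives $\|\Omega\varphi\|_P^2+\lambda\varphi^\top X\varphi\le h$ on $\mathcal R_\kappa$. This remains true after subtracting $\|C\Omega\varphi-\sqrt h\,b\|^2$ from the left side. Completing the square gives the hypothesis of Lemma 2 for $\mathcal E_{z,b}$, with $H^{-1}=P-C^\top C\preceq\lambda I$. Hence (8) admits $u$.

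Conversely, suppose that (8) admits $u$. By Lemma 1(i), all successors in (1) with $\kappa=1$ lie in $\bigcap_b\mathcal E_{z,b}$. This set is convex and contains the origin. If it contained a point with $\|y\|_P^2>(1+\nu^2)h$, scaling would give such a point that also satisfies $\|y\|_P^2\le4h$. Then $\|Cy\|\le2\sqrt h$, so some $b\in\mathcal N$ has $\|Cy-\sqrt h\,b\|\le\nu\sqrt h$. This contradicts $y\in\mathcal E_{z,b}$.

The size bound follows from the definition of $k$. $\blacksquare$

**Remark 3.** The exponent is large, so (7) is the program intended for computation. Theorem 3 shows that polynomial size alone imposes no fixed loss factor above one when a tolerance on the rate is allowed.

### D. Controller design for the nonlinear system

We now certify (7) offline on a sublevel set $\mathbb X_0=\{x\in\mathbb R^n:\|\Phi(x)\|_P\le a\}\subseteq\mathbb X$, where $a>0$. The weights may need to depend on the direction of $z$ even near the origin. We therefore write $z=\sigma\zeta$ with $\|\zeta\|=1$, and $u=\sigma\ell$.

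Let $\mathbb D\subset[0,\infty)\times\{\|\zeta\|=1\}$ contain $(\|z\|,z/\|z\|)$ for all nonzero $z\in\Phi(\mathbb X_0)$. Suppose that $\mathbb D$ is defined by finitely many polynomial inequalities $q_j(\sigma,\zeta)\ge0$, one of which describes a ball. Put

$$\hat\varphi=(\zeta,\ \ell,\ \sigma\,\ell\otimes\zeta,\ e).$$

Collect (4) for $(\hat\varphi,\mathcal E_\zeta)$ and the constraints

$$\tau\ge0,\qquad\sigma D\ell\le\mathbf 1,\qquad\begin{bmatrix}(e-c_x)I&c_u\ell\\\star&e-c_x\end{bmatrix}\succeq0$$

in one block-diagonal inequality $\mathcal L\succeq0$. The matrix $\mathcal L$ is affine in $(\ell,e,\tau,S)$. The SOS program seeks these variables as polynomials in $(\sigma,\zeta)$, together with SOS matrices $Q_j$, such that

$$\mathcal L=Q_0+\sum_{j\geq1}q_jQ_j.\tag{9}$$

**Theorem 4.** Suppose that Assumptions 1 and 2 hold, and let $P\succ0$ and $\gamma\in(0,1)$.

(i) If (9) holds, define $u(0)=0$ and $u(x)=\|z\|\,\ell(\|z\|,z/\|z\|)$ with $z=\Phi(x)$. This feedback takes values in $\mathbb U$ on $\mathbb X_0$, renders $\mathbb X_0$ invariant, and exponentially stabilizes the origin of $x_{t+1}=F(x_t,u_t)$ on $\mathbb X_0$.

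(ii) Let $\kappa>\sqrt2$ and $0<\gamma'<\gamma$. Suppose that each $(\sigma,\zeta)\in\mathbb D$ has some $\ell$ with $\sigma\ell\in\mathbb U$ and

$$\|\Omega\hat\varphi\|_P\le\gamma'\|\zeta\|_P\quad\text{for all }\Omega\in\bar\Sigma_\kappa,$$

where $e=c_x+c_u\|\ell\|$. For $\sigma>0$, this is $\kappa$-robustness with rate $\gamma'$. Then (9) is feasible at some finite degree.

*Proof.* (i) Scaling the last row and column of (4b) by $\sigma$ shows that (7) admits $u(x)$ at each nonzero $x\in\mathbb X_0$. Theorem 2(i) and Assumption 1 give $\|\Phi(x_{t+1})\|_P\le\gamma\|\Phi(x_t)\|_P$. This also holds at the origin, since Assumption 1 forces $F(0,0)=0$. The claims follow because $\|x\|\le\|\Phi(x)\|\le L_\Phi\|x\|$ on $\mathbb X$ for some constant $L_\Phi$.

(ii) Fix a point of $\mathbb D$. As in Theorem 2(ii), Lemmas 2 and 3 give a certificate for the rate $\gamma'$. Multiply $\tau$ and $S$ by $\beta=\gamma'/\gamma$. A congruence with $\mathrm{diag}(\sqrt\beta I,1/\sqrt\beta)$ shows that the matrix in (4b), now for the rate $\gamma$, is at least $(1-\beta)\,\mathrm{diag}(H,0,h)$.

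Next add $\varsigma>0$ to each $\tau_i$ and subtract $\varsigma I$ from $S$. The matrix in (4a) gains $\varsigma(\bar\Gamma(\mathbf 1)+\mathrm{diag}(I,0))$, which is positive definite by Assumption 2. The upper-left block of (4b) gains the same matrix minus $\varsigma(\bar s(\mathbf 1)+N)\,\mathrm{diag}(I,0)$. For small $\varsigma$, both inequalities are strict. Slightly shrinking $\ell$ and increasing $e$ then gives $\mathcal L\succ0$.

Each such solution remains valid near its point. Since $\mathbb D$ is compact and $\mathcal L$ is affine in the variables, a partition of unity gives a continuous strict solution on $\mathbb D$. Uniform approximation gives a polynomial one. Finally, a symmetric polynomial matrix that is positive definite on a set $\{q_j\ge0\}$ whose description includes a ball has a representation (9) [17]. $\blacksquare$

In contrast to Theorem 1, rich data bring (7) within a constant factor of knowing the model. The proof uses the weighted $\ell_1$ argument of optimal recovery [18].

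**Proposition 1.** Suppose that Assumption 1 holds. Let the data be the first $T$ terms of a sequence dense in $\mathbb X\times\mathbb U$, and let Assumption 2 hold for some $T$. For each $\kappa>3$, there is $T_0$ with the following property. For all $T\ge T_0$ and all nonzero $z\in\Phi(\mathbb X)$, program (7) admits every $u\in\mathbb U$ satisfying

$$\|\Theta_s\psi(z,u)+r\|_P\le\gamma\|z\|_P\quad\text{for all }\|r\|\le\kappa\epsilon(z,u).$$

*Proof.* Put $\beta=(\kappa-3)/2$. The vectors $\psi/\epsilon$ at nonzero pairs $(x,u)\in\mathbb X\times\mathbb U$ form a bounded set $V$, in which the normalized samples are dense. The increasing sets $K_T=\mathrm{conv}\{\pm\psi_i/\epsilon_i:i\le T\}$ eventually contain a fixed ball about the origin. Hence $V\subseteq(1+\beta)K_T$ for large $T$.

With $e=\epsilon(z,u)$, we can therefore write

$$\varphi=(\psi(z,u),e)=\sum_{i=0}^Ta_i\varphi_i,\qquad a_0=e,\qquad\sum_{i\ge1}|a_i|\epsilon_i\le(1+\beta)e.$$

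Set $\tau_i=|a_i|/\epsilon_i$ and $\hat y=\sum_ia_iy_i$. For $\Omega\in\mathcal F(\tau)$, the Cauchy–Schwarz inequality gives

$$\|\Omega\varphi-\hat y\|\le\sum_{i=0}^T|a_i|\epsilon_i\le(2+\beta)e.$$

Also $\|\hat y-\Theta_s\psi(z,u)\|\le(1+\beta)e$. Thus $\mathcal F(\tau)\varphi$ lies within distance $\kappa e$ of $\Theta_s\psi(z,u)$, and hence in $\mathcal E_z$. Since $\tau_0>0$ and $r_0(\Omega_s)=0$, Lemma 1(ii) applies. $\blacksquare$

## IV. Examples

Both examples are analytical.

**Example 1 (the barrier is sharp).** Let $N=n\ge2$, $\Phi(x)=x$ and $F(x,u)=c_x|x|$, with the absolute value taken entrywise. Assumption 1 holds with $\Theta_s=0$. With the standard basis vectors $\mathbf e_j$, use the $2N$ samples

$$(z_i,u_i,y_i)=(\pm\mathbf e_j,\ 0,\ c_x\mathbf e_j).$$

Further samples can be added with weight zero to meet Assumption 2.

For $H=I$, $L=0$ and equal weights $\bar\tau$, condition (2) reduces to

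$$g+2(N-1)\bar\tau c_x^2\le1,\qquad\frac1{2\bar\tau}+\frac{2c_x^2}g+\frac1\rho\le1.$$

Choose $g=\sqrt2c_x$ and $2\bar\tau=1/(\sqrt{N-1}\,c_x)$. Both inequalities hold for large $\rho$ whenever (3) holds. The resulting matrix is constant in $z$, so the SOS program of [1] is feasible exactly under (3).

The data are much more informative than this suggests. The two constraints $\|c_x\mathbf e_j\mp A\mathbf e_j\|\le c_x$ force $A\mathbf e_j=0$. Hence $u=0$ is 1-robust with $P=I$ and rate $c_x$. Program (7) certifies every larger rate: for $\tau_0=1$, $S=2\bar\tau c_x^2I$ and $e=c_x\|z\|$, condition (4) reduces to $\gamma^2\ge c_x^2+1/(2\bar\tau)$. For $N=101$, the program of [1] requires $c_x<0.088$, whereas (7) certifies stability for all $c_x<1$.

**Example 2 (no finite loss factor for the existing program).** Sample $\dot x=x+u$ with period $\ln2$, so that $F(x,u)=2x+u$. Take $\mathbb X=[-\pi,\pi]$, $\mathbb U=[-2\pi,2\pi]$ and, for $\beta>0$,

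$$\Phi(x)=(x,\ \beta x\cos x,\ \beta x\sin x),\qquad\omega=\beta/\sqrt{1+\beta^2}.$$

The model $A_s=\mathrm{diag}(2,0,0)$, $B_s=\mathbf e_1$, $\tilde B_s=0$ has residual norm $\beta|2x+u|$. Thus Assumption 1 holds with $c_x=2\omega$ and $c_u=\beta$.

No model allows a smaller $c_x$. At $u=0$, regard the last two residual entries as a complex number and divide by $x$. The result is $2\beta e^{2\mathrm ix}$ minus a trigonometric polynomial of degree at most one, so its root mean square on $\mathbb X$ is at least $2\beta$. Theorem 1(i), applied to the last two coordinates, requires $c_x<\omega$. Hence (2) is infeasible for every $\beta$, every data set and all valid residual constants.

Now take $c_x=2\omega$ and $c_u=\beta$, and fix seven samples satisfying Assumption 2. They exist because the entries of $\psi(\Phi(x),u)$ are linearly independent functions. For $u=-2x$, we have $\Theta_s\psi=0$ and $\psi=\sum_ia_i(x)\psi_i$. The coefficients do not depend on $\beta$, and $\sum_i|a_i(x)|\le C_0|x|$ for some constant $C_0$.

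Since $\epsilon_i\le4\pi\beta$ and $\epsilon(\Phi(x),-2x)=4\beta|x|$, every successor in (1) has norm at most

$$\big(4\pi(\kappa+1)C_0+4\kappa\big)\beta|x|.$$

For any prescribed $\kappa$ and all sufficiently small $\beta$, this input is therefore $\kappa$-robust on $\Phi(\mathbb X)\setminus\{0\}$ with $P=I$ and $\gamma=1/2$. Consequently, no finite loss factor holds for (2). By Theorem 2, program (7) is feasible at all these states for small $\beta$, using the same seven samples.

## V. Conclusion

The existing Koopman set-membership program requires the residual constant $c_x$ to be of order at most $N^{-1/2}$, and no amount of data changes this. For a given quadratic Lyapunov function and full-rank data, keeping the trace of the residual matrix and certifying only the current successor reduces the loss to the sharp constant $\sqrt2$. Polynomially many copies of this certificate reduce it to any fixed $1+\delta$, up to a fixed tolerance on the rate. We have not bounded the degree of the offline SOS program, and a joint search for the Lyapunov function with the same guarantee relative to (1) remains open.
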